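# Thresholds and Limit Laws for Random Weighted Multiple Set Covering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang and Leung proved that a greedy heuristic is asymptotically optimal for random weighted multiple set covering when the number of sets grows and the number $m$ of elements stays fixed. We let $m$ grow too, with unit weights that are continuously distributed and bounded away from zero. We first find, on the exponential scale, how many random sets are needed to meet every demand exactly. This holds for arbitrary demands and inclusion probabilities, provided that no single element dominates. For bounded demands and probabilities bounded away from 0 and 1, the heuristic needs exponentially more sets than the optimum does to reach the natural lower bound. We then compute the asymptotic weights of the optimum and of the heuristic for bounded demands, a common inclusion probability, a mean set size $k$ with $\ln m\ll k\ll m/\ln m$, and $n\ge m^5$ sets. If the least demand $g$ divides the others and $(\ln n)/k\to\gamma$, the performance ratio tends to $g$ when $\gamma=0$, to an explicit constant above 1 when $0<\gamma<1$, and to 1 when $\gamma\ge1$.

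**Keywords:** set covering; greedy heuristics; probabilistic analysis; random integer programs

## 1. INTRODUCTION

We consider large random instances of the weighted multiple set covering problem (WMSCP). An instance consists of subsets $P_1,\dots,P_n$ of $\{1,\dots,m\}$, weights $c_j$, and positive integer demands $t_i$. With $a_{ij}$ the indicator of $i\in P_j$, the problem is

$$
\text{(WMSCP)}\qquad \min\sum_{j=1}^n c_jx_j\quad\text{subject to}\quad \sum_{j=1}^n a_{ij}x_j\ge t_i\ \ \forall i,\qquad x_j\in\{0,1,2,\dots\}\ \ \forall j .
$$

Write $T=\sum_i t_i$ and $t_{\max}=\max_i t_i$. A feasible $x$ is a *cover*. Its *size* is $\sum_j x_j|P_j|$, its *waste* is its size minus $T$, and it is *exact* if its waste is zero. Empty sets are never used. In the job shop application of Yang and Leung [13], sets are operations that process several job types together, and waste is production in excess of demand.

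The greedy heuristic GH of [13] extends that of Chvátal [4]. Let $U$ be the set of elements whose demands are not yet met. The *price* of $P_j$ is $c_j/|P_j\cap U|$. Each iteration takes a set of least price and uses it until some element leaves $U$. The worst-case ratio of GH is $H(d)=1+\frac12+\dots+\frac1d$, where $d$ is the largest set size [13].

In the random model of [13], the $a_{ij}$ are independent with $\Pr[a_{ij}=1]=p_i\in(0,1)$, and $c_j=u_j|P_j|$. The *unit weights* $u_j$ are drawn from a distribution $F$, independently of each other and of the sets. Throughout, we assume that $F$ is fixed and continuous and that the least point $\underline u$ of its support is positive. Instances with an uncovered element are redrawn in [13]. We do not redraw. Under the hypotheses of Theorems 2–4 such instances have vanishing probability, so those theorems hold with either convention.

Let $OPT$ and $GH$ denote the weights of an optimal cover and of the greedy cover. Both are at least $\underline uT$. Under a density condition on $F$, Yang and Leung showed that both converge to $\underline uT$ when $m$ is fixed and $n\to\infty$. Their estimate of the required $n$ grows like $(1-\max_i p_i)^{-m}$, and their evidence for large $m$ is computational. This leaves two questions. How many sets are really needed? And how good is GH when there are fewer?

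We answer both questions under the assumptions summarized in the abstract. Section 2 locates the threshold for exact covers. Section 3 shows that GH has a larger threshold when the $p_i$ are bounded away from 0 and 1. Sections 4 and 5 compute the asymptotic values of $OPT$ and $GH$ for a common, vanishing inclusion probability. A consequence is that random instances with large equal demands can asymptotically attain the worst-case ratio $H(d)$. Section 6 concludes.

All limits are taken as $m\to\infty$, except in Theorem 1. We write w.h.p. for "with probability tending to 1," and $X\sim Y$ when $X/Y\to1$ in probability. Binomial and Poisson variables are denoted by $\mathrm{Bin}$ and $\mathrm{Po}$.

## 2. THE THRESHOLD FOR EXACT COVERS

With unit demands and sets of one fixed size, an exact cover is a perfect matching in a random hypergraph. Its threshold was found by Johansson, Kahn, and Vu [8]. Frankston et al. [6] reduce general threshold problems to fractional first moment problems, up to a logarithmic factor. In our model, a cover may choose among sets of many sizes and may use a set many times. We show that one explicit first moment nevertheless gives the answer.

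Define

$$
I_i(r)=-\ln\Pr[\mathrm{Bin}(r,p_i)=t_i],\qquad
\Lambda=\min_{t_{\max}\le r\le T}\ \frac1r\sum_{i=1}^m I_i(r),
$$

and let $M=\max_i I_i(r)$ at a minimizing $r$.

**THEOREM 1:** The following hold for arbitrary $p_i$ and $t_i$.

(a) An exact cover exists with probability at most $2nT^2e^{-\Lambda}$.

(b) If $T\ge7$, $0<\alpha\le1$, and $\ln n\ge e^{\alpha(M+1)}\Lambda+(6/\alpha)\ln T$, then an exact cover exists with probability at least $1-7/T$.

(c) Suppose that $T\to\infty$ and $(M+1)\ln T=o(\Lambda)$, and fix $\epsilon>0$. If $\ln n\le(1-\epsilon)\Lambda$, then w.h.p. there is no exact cover. If $\ln n\ge(1+\epsilon)\Lambda$, then w.h.p. there is one, and $OPT\sim\underline uT$.

We state the tools for covers with waste, since Section 4 needs them in that form. Fix $\xi\in[0,1]$, with $0^0=1$. For integers $R\ge0$ and $a$, and $N$ distributed as $\mathrm{Bin}(R,p_i)$, put

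$$
G_i(R,a)=E\big[\xi^{N-a}\mathbf 1\{N\ge a\}\big],\qquad W_r(\xi)=\prod_{i=1}^m G_i(r,t_i).
$$

Conditioning on one trial gives

$$
G_i(R,a)=p_iG_i(R-1,a-1)+(1-p_i)G_i(R-1,a). \tag{1}
$$

When $\xi>0$, we also have

$$
\xi^aG_i(R,a)=(1-p_i+p_i\xi)^R\Pr[\mathrm{Bin}(R,p_i')\ge a],\qquad p_i'=\frac{p_i\xi}{1-p_i+p_i\xi}. \tag{2}
$$

The next inequality is the reason that repeating a set does not help.

**LEMMA 1:** If $G_i(R,a)>0$, $b\in\{0,1\}$, and $1\le x\le R$ is an integer, then

$$
\frac{G_i(R-x,a-xb)}{G_i(R,a)}\le\left(\frac{G_i(R-1,a-b)}{G_i(R,a)}\right)^x .
$$

**PROOF:** It suffices to show that $x\mapsto G_i(R-x,a-xb)$ is log-concave without internal zeros. Factors geometric in $x$ may be ignored.

For $\xi=0$, the remaining factor is $\binom{R-x}{a}$ if $b=0$ and $\binom{R-x}{R-a}$ if $b=1$. Both have the required property.

For $\xi>0$, use (2). If $a\le 0$, the remaining factor is 1. Otherwise, for $b=0$, it is the probability that success number $a$ occurs by trial $R-x$. For $b=1$, it is the probability that failure number $R-a+1$ occurs after trial $R-x$. Negative binomial laws are log-concave, and hence so are their distribution and survival functions. $\square$

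**LEMMA 2:** Fix $r$, $\xi$, and $L$ with $W_r(\xi)>0$. With probability at least $1-2nre^{-L}$, every cover with $\sum_jx_j=r$ has waste $w$ satisfying $\xi^w<e^{Lr}W_r(\xi)$.

**PROOF:** Consider a sequence of distinct indices $j_1,j_2,\dots$ with positive multiplicities $x_1,x_2,\dots$ of total at most $r$. Define

$$
\Pi_l=\prod_i G_i\Big(r-\sum_{h\le l}x_h,\ t_i-\sum_{h\le l}x_ha_{ij_h}\Big),\qquad Z_l=(\Pi_l/\Pi_{l-1})^{1/x_l},
$$

with $Z_l=0$ if $\Pi_{l-1}=0$. By Lemma 1, (1), and independence of the entries, $Z_l$ has conditional mean at most 1 given the preceding sets. Thus

$$
\Pr[Z_1\cdots Z_l\ge e^{Ll}]\le e^{-Ll}.
$$

There are at most $(nr)^l$ sequences of length $l$. We may assume that $nre^{-L}\le1/2$. Then, with the probability claimed, $Z_1\cdots Z_l<e^{Ll}$ for all sequences and all $l\ge1$.

On this event take a cover with $\sum_jx_j=r$ and $\xi^w>0$. List its sets so that $x_1\ge\dots\ge x_q$, and put $x_{q+1}=0$. We have $\Pi_0=W_r(\xi)$ and $\Pi_q=\xi^w$, and (1) shows that all $\Pi_l$ are positive. Hence

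$$
\frac{\xi^w}{W_r(\xi)}=\prod_{l=1}^qZ_l^{x_l}=\prod_{l=1}^q(Z_1\cdots Z_l)^{x_l-x_{l+1}}<e^{Lr}.\qquad\square
$$

For the converse, we change the law of $r$ random sets. Let $N_i$ count those that contain $i$. Let $Q$ be the law with density $f=\prod_if_i$ relative to the original law, where

$$
f_i=\frac{\xi^{N_i-t_i}\mathbf 1\{N_i\ge t_i\}}{G_i(r,t_i)} .
$$

Under $Q$ the $r$ sets always form a cover. Put $D=E_Q\ln f$ and $M'=\max_i(-\ln G_i(r,t_i))$.

**LEMMA 3:** Let $0<\alpha\le1$ and $0<\delta\le1/7$, and let $\mathcal E$ be an event with $Q(\mathcal E)\ge1-\delta$. If

$$
\ln n\ge e^{\alpha(M'+1)}\frac Dr+\frac3\alpha\ln\frac r\delta ,
$$

then, with probability at least $1-7\delta$, some $r$ of the $n$ sets form a cover that belongs to $\mathcal E$.

The proof is in the Appendix. It is a truncated second moment argument of the kind used for the multivariate covering lemma [5] and for the spread lemma [9].

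**PROOF OF THEOREM 1:** An exact cover has $t_{\max}\le\sum_jx_j\le T$. Part (a) follows from Lemma 2 with $\xi=0$ and $L=\Lambda$, summed over $r$.

For (b), apply Lemma 3 with $\xi=0$, a minimizing $r$, and $\delta=1/T$. Then $D/r=\Lambda$ and $M'=M$.

For (c), use (a), and use (b) with $\alpha(M+1)$ equal to a small constant. For any fixed $\epsilon'>0$, w.h.p. a constant fraction of the sets have $u_j\le\underline u+\epsilon'$. The unit weights are independent of the sets, so (b) applies to these sets alone. This gives $OPT\le(\underline u+\epsilon')T$ w.h.p. $\square$

## 3. THE THRESHOLD OF THE GREEDY HEURISTIC

Along with GH, we study the variant NR ("no repetition"). It takes an unused set of least price and uses it once. This is the usual greedy rule for multicovering when each set is available only once; see Rajagopalan and Vazirani [10].

The state of either heuristic depends on all the sets. The following lemma lets us treat the unused ones as freshly drawn. A *pair* is a set together with its unit weight, and a *fresh* pair is an independent sample from the model.

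**LEMMA 4:** Let $T=O(m)$ and $n\ge m^5$, and run GH or NR. Let $\mathcal A$ and $\mathcal B$ be families of pairs that may depend on the sets chosen so far.

(a) Suppose that in every state a fresh pair belongs to $\mathcal B$ with probability at most $\beta$, where $nm\beta\to0$. Then w.h.p. no iteration begins with an unused pair in $\mathcal B$.

(b) W.h.p., whenever an iteration begins in a state where a fresh pair belongs to $\mathcal A$ with probability at least $m^3/n$, some unused pair belongs to $\mathcal A$.

**PROOF:** We let a run halt if no available set meets $U$. Every run has at most $T+1$ states, and ties have probability zero.

Until set $j$ is chosen, the run agrees with the run on the instance without $j$. The latter is independent of pair $j$. A union bound over $j$ and over states proves (a).

For (b), let $n_0=\lfloor n/m^2\rfloor$. By symmetry, the run uses one of the last $n_0$ sets with probability at most $Tn_0/n=o(1)$. Otherwise it agrees with the run without those sets, which is independent of them. The probability that all of them miss $\mathcal A$ in some qualifying state of that run is at most $(T+1)e^{-n_0m^3/n}=o(1)$. $\square$

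Put $\Gamma=\sum_i\ln\frac1{1-p_i}$.

**THEOREM 2:** Suppose that $a\le p_i\le1-a$ for a fixed $a>0$, that the demands are bounded, and that $n\ge m^5$. Then $\Lambda$ and $\Gamma-\Lambda$ are both of order $m$, and Theorem 1(c) applies. Moreover, for fixed $\epsilon>0$:

(a) If $\ln n\ge(1+\epsilon)\Gamma$, then $GH\sim\underline uT$.

(b) If $\ln n\le(1-\epsilon)\Gamma$, then w.h.p. $GH\ge\underline u(T+\zeta m)$ for a constant $\zeta>0$.

**PROOF:** We have

$$
\frac1r\sum_iI_i(r)=\Gamma-\frac1r\sum_i\ln\left[\binom r{t_i}\Big(\frac{p_i}{1-p_i}\Big)^{t_i}\right].
$$

For $r>t_{\max}$, each logarithm on the right lies between $\ln r-O(1)$ and $t_{\max}\ln r+O(1)$. So $\Gamma-\Lambda$ is of order $m$, and the minimizing $r$ is bounded. At that $r$, every $I_i(r)$ lies between two positive constants. Thus $\Lambda$ is of order $m$ and $M=O(1)$.

For (a), a fresh set equals a given singleton with probability at least $ae^{-\Gamma}$. So w.h.p. every singleton occurs with unit weight $\underline u+o(1)$. GH never pays a higher price.

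For (b), let $S$ be a fresh set and put $\rho(\zeta)=\zeta\ln(e/(a\zeta))$. Summing over the possibilities for $S\setminus U$ gives

$$
\Pr[|S\setminus U|<\zeta m]\le e^{\rho(\zeta)m}\Pr[S\subseteq U]\le e^{\rho(\zeta)m-\Gamma}a^{-|U|}. \tag{3}
$$

Choose a small constant $z_0>0$. For small $\zeta$ and $|U|\le z_0m$, the last expression is at most $e^{-(1-\epsilon/2)\Gamma}$. By Lemma 4(a), w.h.p. any set first chosen in such a state has at least $\zeta m$ elements outside $U$.

Let $V\subseteq U$ consist of the elements in none of the sets chosen so far. Fix an integer $K>2t_{\max}/(az_0)$, and consider states with $|U|>z_0m$ and $|V|\ge(a/2)^Km$. Call $S$ *irregular* if $|S\setminus U|<\zeta m$ and either $|S\cap U|<a|U|/2$ or $|V\setminus S|<a|V|/2$. Let $\pi=\Pr[\emptyset\ne S\subseteq U]$. The sets $S\cap U$ and $S\setminus U$ are independent. By (3) and Chernoff's bound, if $\zeta$ is small enough, then $S$ is irregular with probability at most $e^{-cm}\pi$ for a constant $c>0$.

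If $\pi>m^3/n$, choose $u^*$ with $F(u^*)\pi=m^3/n$. Otherwise put $u^*=\infty$. By Lemma 4(b), w.h.p. the chosen set has price, and hence unit weight, at most $u^*$. A fresh pair is irregular with unit weight at most $u^*$ with probability at most $e^{-cm}m^3/n$. By Lemma 4(a), w.h.p. no newly chosen set is irregular.

On these events, suppose that every newly chosen set has fewer than $\zeta m$ elements outside $U$. GH cannot finish while $V\neq\emptyset$. By induction, it chooses at least $K$ different sets. Each of the first $K$ serves at least $az_0m/2$ units of demand and leaves at least a fraction $a/2$ of $V$ untouched. Together they serve more than $T$ units, which is impossible. So the waste is at least $\zeta m$. $\square$

For example, take $p_i=1/2$ and $t_i=1$. Exact covers appear at $n=(2/3^{1/3}+o(1))^m$, where $2/3^{1/3}\approx1.387$. GH reaches the lower bound only at $n=(2+o(1))^m$. At every exponential rate in between, GH is not asymptotically optimal.

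## 4. ASYMPTOTIC VALUE OF THE OPTIMUM

We now compute the optimum on both sides of the threshold. In this section and the next we make three assumptions.

- **(A1)** All $p_i$ equal $p$, where $p\to0$, and $k=pm$ satisfies $k/\ln m\to\infty$.
- **(A2)** $n\ge m^5$ and $(\ln n)/k\to\gamma\in[0,\infty]$.
- **(A3)** The demands take values in a fixed finite set, and each value has a positive limiting frequency.

Let $\tau$ have the limiting demand distribution, and let $\bar t=E\tau$. Put $\eta=-\ln(1-\gamma)$ if $\gamma<1$ and $\eta=\infty$ otherwise. When $\gamma=0$, put $\ell=\ln(k/\ln n)$, so that $\ell\to\infty$.

For $\lambda>0$, let $q_t(\lambda)=\Pr[\mathrm{Po}(\lambda)\ge t]$ and define

$$
\mu(\lambda)=E\,\frac{\lambda q_{\tau-1}(\lambda)}{q_\tau(\lambda)},\qquad
J(\lambda)=-E\ln q_\tau(\lambda)-\lambda+\mu(\lambda)+\mu(\lambda)\ln\frac{\lambda}{\mu(\lambda)} .
$$

Given $\tau$, consider $\mathrm{Po}(\lambda)$ conditioned to be at least $\tau$. Averaged over $\tau$, its mean is $\mu$ and its relative entropy with respect to $\mathrm{Po}(\mu)$ is $J$.

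The mean $\mu$ increases strictly from $\bar t$ to $\infty$, and $\mu>\lambda$. Differentiation gives $dJ/d\mu=\ln(\lambda/\mu)<0$. Hence $J/\mu$ decreases strictly from $1-\ln\bar t+E\ln(\tau!)/\bar t$ to 0. The first of these values equals $-\ln(1-\gamma^*)$, where

$$
\gamma^*=1-\frac{\bar t}{e}\exp\Big(-\frac{E\ln(\tau!)}{\bar t}\Big).
$$

For $0<\gamma<\gamma^*$, let $\omega_\tau(\gamma)=\mu(\lambda)$, where $\lambda$ is the unique solution of $J(\lambda)=\eta\mu(\lambda)$. For $\gamma\ge\gamma^*$, let $\omega_\tau(\gamma)=\bar t$.

**THEOREM 3:** Assume (A1)–(A3). If $\gamma>0$, then $OPT\sim\underline u\,m\,\omega_\tau(\gamma)$. If $\gamma=0$, then $OPT\sim\underline u\,m\,\ell$. In particular, $OPT\sim\underline uT$ if and only if $\gamma\ge\gamma^*$.

**PROOF:** First let $0<\gamma<1$. Fix $\lambda>0$ and abbreviate $\mu=\mu(\lambda)$ and $J=J(\lambda)$. For an integer $r$ with $s=rp\ge\lambda$, take $\xi=\lambda/s$. In (2) we have $p'\to0$ and $rp'\to\lambda$, uniformly in $r$, and $(1-p+p\xi)^r\le e^{\lambda-s}$. Therefore, uniformly in $r$,

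$$
\frac1m\ln\frac{\xi^{\mu m-T}}{W_r(\xi)}\ \ge\ \Phi(s)-o(1),\qquad \Phi(s)=J+s-\mu-\mu\ln\frac s\mu . \tag{4}
$$

The two sides differ by $o(1)$ when $s$ is bounded. For $0<\gamma'<1$ and $\eta'=-\ln(1-\gamma')$, calculus gives

$$
\min_{s>0}\,[\Phi(s)-\gamma's]=J-\eta'\mu,\quad\text{attained at } s=\frac{\mu}{1-\gamma'} . \tag{5}
$$

*Upper bound.* Suppose that $J<\eta\mu$, and let $r=\lceil\mu/((1-\gamma)p)\rceil$. Under $Q$ the $N_i$ are independent and have bounded variances, and their means add up to $(\mu+o(1))m$. By (4) and (5),

$$
\frac{D}{rk}=\frac{\Phi(s)}s+o(1),
$$

and this tends to a limit smaller than $\gamma$. Also $M'=O(1)$. The event $\mathcal E$ that the size is at most $(\mu+\epsilon)m$ has $Q$-probability $1-O(1/m)$.

Apply Lemma 3 to the sets with $u_j\le\underline u+\epsilon$, taking $\delta=m^{-1/2}$ and a small constant $\alpha$. W.h.p. $OPT\le(\underline u+\epsilon)(\mu+\epsilon)m$. The infimum of the admissible $\mu$ is $\omega_\tau(\gamma)$. The case $\gamma\ge1$ follows by discarding sets.

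*Lower bound.* Only $\gamma<\gamma^*$ needs proof. Suppose that $J>\eta\mu$, and choose $\gamma'>\gamma$ with $J>\eta'\mu$. For large $m$ and every $r\ge t_{\max}$, we claim that some $\xi\in(0,1]$ satisfies

$$
\xi^{\mu m-T}\ge e^{\gamma'kr}W_r(\xi).
$$

If $rp\ge\lambda$, this follows from (4) and (5). If $rp<\lambda$, take $\xi=1$. Then

$$
-\frac1m\ln W_r(1)\ge-E\ln q_\tau(\lambda)-o(1)=\Phi(\lambda)-o(1)>\gamma'\lambda>\gamma'rp .
$$

A cover of size at most $\mu m$ has $r\le\mu m$. By Lemma 2, such a cover exists with probability at most $2n(\mu m)^2e^{-\gamma'k}=o(1)$. The supremum of the admissible $\mu$ is $\omega_\tau(\gamma)$.

*The case $\gamma=0$.* By Chernoff's bound, w.h.p. every set has $(1+o(1))k$ elements. Take $\xi=1$.

If $t_{\max}\le r\le(1-\epsilon)\ell/p$, then $W_r(1)\le(1-(1-p)^r)^m$. For large $m$ this gives

$$
-\frac1r\ln W_r(1)\ge\frac{ke^{-(1-\epsilon/2)\ell}}{\ell}\ge3\ln n .
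$$

Since these $r$ are at most $m$, Lemma 2 excludes all such covers w.h.p.

Now let $r=\lceil(1+\epsilon)\ell/p\rceil$. For large $m$ we have $r\le m$ and $-\ln G_i(r,t_i)\le e^{-\ell}$. So $M'\le1$ and $D/r\le(\ln n)/\ell$. Take $\alpha=1$ and $\delta=m^{-1/2}$, so that $3\ln(r/\delta)\le0.9\ln n$. Lemma 3 gives w.h.p. a cover by $r$ sets with $u_j\le\underline u+\epsilon$. $\square$

Table 1 lists some values of $\gamma^*$. In these examples, larger demands let the optimum reach its lower bound with fewer sets.

**Table 1.** The threshold $\gamma^*$.

| Demands | all 1 | uniform on $\{1,2\}$ | all 2 | uniform on $\{1,\dots,10\}$ | all 10 |
|---|---|---|---|---|---|
| $\gamma^*$ | $1-1/e\approx0.632$ | 0.562 | 0.480 | 0.369 | 0.188 |

## 5. ASYMPTOTIC VALUE OF THE GREEDY HEURISTIC

Call $|P_j\cap U|/|P_j|$ the *efficiency* of $P_j$. The price of a set is its unit weight divided by its efficiency. Define

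$$
\mathrm{KL}(\theta,z)=\theta\ln\frac\theta z+(1-\theta)\ln\frac{1-\theta}{1-z},\qquad
\theta(z)=\max\{\theta\in[z,1]:\mathrm{KL}(\theta,z)\le\eta\}.
$$

We will see that $\theta(z)$ is the best efficiency available when $|U|=zm$. Joint convexity of KL shows that $\theta$ is concave. Hence $\theta(z)$ is nondecreasing and $\theta(z)/z$ is nonincreasing. Also $\theta(z)=z$ when $\gamma=0$, and $\theta(z)=1$ when $\gamma\ge1$.

Let $z(y)=\Pr[\mathrm{Po}(y)<\tau]$, with $\tau$ independent of the Poisson variable. For $\gamma>0$, define

$$
\psi_\tau(\gamma)=\int_0^\infty\frac{z(y)}{\theta(z(y))}\,dy .
$$

The integral is finite because $\theta(z)\ge\min\{1,\eta/\ln(1/z)\}$. It equals $\bar t$ for $\gamma\ge1$ and exceeds $\bar t$ for $0<\gamma<1$.

**THEOREM 4:** Assume (A1)–(A3) and $p\ln m\to0$.

(a) If $\gamma>0$, then $NR\sim\underline u\,m\,\psi_\tau(\gamma)$. If $\gamma=0$, then $NR\sim\underline u\,m\,\ell$.

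(b) Suppose also that the least demand $g$ divides every demand. If $\gamma>0$, then $GH\sim g\,\underline u\,m\,\psi_{\tau/g}(\gamma)$. If $\gamma=0$, then $GH\sim g\,\underline u\,m\,\ell$.

**PROOF:** Multiplying all demands by $g$ multiplies the output of GH by $g$. So in (b) we may assume $g=1$.

Put $\nu=\min\{\ln n,k\}$ and $z_1=\nu/k$. For large $m$ we have $\nu\ge5\ln m$. If $\gamma>0$, let $z_0$ be a small constant, which will tend to 0 after $m\to\infty$. If $\gamma=0$, let $z_0=\sqrt\ell\,z_1$. The *main phase* consists of the iterations that begin with $|U|\ge z_0m$. In both cases $kz_0/\ln m\to\infty$.

*Step 1: The end of the run is cheap.* This step applies to both heuristics. When $|U|=zm$, put

$$
\kappa(z)=1+\max\{0,\ln(z_1/z)\},\qquad b=\min\Big\{|U|,\Big\lceil\frac{\nu}{20\kappa(z)}\Big\rceil\Big\}.
$$

Split $U$ into $b$ blocks of at least $|U|/(2b)$ elements each. A fresh set meets a given block with probability at least $\frac14\min\{1,z/z_1\}\ge e^{-\kappa-0.4}$. Since $\kappa\le1+\ln m$, it meets every block with probability at least $e^{-0.3\nu}$.

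Independently, with probability bounded away from 0, it has unit weight at most $2\underline u$ and at most $2k$ elements outside $U$. As $m^3/n\le e^{-0.4\nu}$, Lemma 4(b) shows that w.h.p. every price paid is

$$
O(k/b)=O\big(k/|U|+\kappa(z)/z_1\big).
$$

The bound on the right decreases in $|U|$, and $|U|$ is at least the total unmet demand divided by $t_{\max}$. Summing over the units of demand, the weight added after the main phase is

$$
O\Big(k\ln m+\frac m{z_1}\int_0^{z_0}\kappa(z)\,dz\Big).
$$

This is $o(m)+O(mz_0\ln(1/z_0))$ if $\gamma>0$, and $O(m\sqrt\ell)$ if $\gamma=0$. In both cases it is negligible.

If $\gamma\ge1$, the proof is now short. In the main phase, a fresh set is a nonempty subset of $U$ with probability at least $e^{-(1-z_0+o(1))k}$. By Lemma 4(b), every price in that phase is $\underline u+o(1)$, and the theorem follows. From here on, let $\gamma<1$.

*Step 2: Prices in the main phase.* We claim that w.h.p. every set chosen by NR in the main phase has

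$$
\text{efficiency }(1+o(1))\,\theta(z)\quad\text{and price }(1+o(1))\,\underline u/\theta(z),\qquad z=|U|/m . \tag{6}
$$

For $\gamma=0$ we have $kz_0/\ln n\to\infty$. By Chernoff's bound and Lemma 4(a), all unused sets then have efficiency $(1+o(1))z$. Some of them have unit weight $\underline u+o(1)$, which proves (6).

Let $0<\gamma<1$. For a fresh set $S$, put $B=|S\cap U|$ and $B'=|S\setminus U|$. For $\theta\in[z,1]$, let $\beta=e^{-\mathrm{KL}(\theta,z)}$. Then

$$
\Pr[(1-\theta)B\ge\theta B']\le\inf_{s\ge0}\exp\big(k[ze^{s(1-\theta)}+(1-z)e^{-s\theta}-1]\big)=e^{-(1-\beta)k}. \tag{7}
$$

Conversely, Stirling's formula and $p\to0$ give, uniformly for $z_0\le z\le\theta\le1$,

$$
\Pr\big[B=\lceil\beta\theta k\rceil,\ B'=\lfloor\beta(1-\theta)k\rfloor\big]\ge e^{-(1-\beta+o(1))k}. \tag{8}
$$

If $\theta=\theta(z)+\epsilon\le1$, convexity gives $\mathrm{KL}(\theta,z)\ge(1+\epsilon)\eta$. By (7) and Lemma 4(a), no unused set is that efficient. If $\theta=\theta(z)-\epsilon(\theta(z)-z)$, convexity gives $\mathrm{KL}(\theta,z)\le(1-\epsilon)\eta$. By (8) and Lemma 4(b), some unused set is at least that efficient and has unit weight at most $\underline u+\epsilon$. This proves (6).

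Let $U_l$ be the set $U$ at the start of iteration $l$. Let $P_{(l)}$ be the set chosen in that iteration, and put $b_l=|P_{(l)}\cap U_l|$. Since $\gamma<1$, Chernoff's bound shows that w.h.p. all $n$ sets have size of order $k$. With (6), this shows that $b_l/|U_l|$ is of order $p$ throughout the main phase. In particular, $b_l/\ln m\to\infty$.

*Step 3: A clock for NR.* Condition on the indices and pairs chosen before iteration $l$. The unused pairs are then independent, each conditioned on having lost all earlier price comparisons. These conditions are invariant under permutations of $U_l$, because $U_l$ is contained in every earlier $U_h$. So, given also the new index, its weight, $P_{(l)}\setminus U_l$, and $b_l$, the set $P_{(l)}\cap U_l$ is a uniformly random $b_l$-subset of $U_l$.

We may therefore generate these subsets as follows. Give each element an independent Poisson process of rate 1, whose points we call *rings*. Start at time $y_1=0$. In iteration $l$, wait until $b_l$ different elements of $U_l$ have rung after time $y_l$. These elements form $P_{(l)}\cap U_l$, and the time reached is $y_{l+1}$. By Chernoff's bound, w.h.p. throughout the main phase,

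$$
y_{l+1}-y_l=(1+o(1))\,b_l/|U_l| . \tag{9}
$$

Thus these intervals have lengths between $c_1p$ and $\Delta=c_2p$, for positive constants $c_1$ and $c_2$.

Let $N_i(y)$ count the rings of $i$ up to time $y$. Let $N_i^-(y)$ be the largest number of those rings that are pairwise more than $\Delta$ apart. Element $i$ belongs to $U_l$ exactly when it has rung in fewer than $t_i$ of the earlier intervals. Hence

$$
\{i:N_i(y_l)<t_i\}\subseteq U_l\subseteq\{i:N_i^-(y_l)<t_i\}.
$$

Count rings in order, pausing for time $\Delta$ after each one counted. With no rings at negative times, this gives

$$
\Pr[N_i^-(y)<t]\le\Pr[N_i(y-t\Delta)<t]\le e^{t\Delta}\Pr[N_i(y)<t]. \tag{10}
$$

Define $Y$ by $z(Y)=z_0$. For $y\le Y+1$, both bounding sets have expected size $(1+o(1))mz(y)$, and $mz(y)\ge mz_0/e$. Chernoff's bound on a grid of mesh $1/m$, together with monotonicity in $y$, yields

$$
|U_l|=(1+o(1))\,m\,z(y_l). \tag{11}
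$$

The ratio $-z'(y)/z(y)$ is continuous and positive for $y>0$, and it tends to 1 as $y\to\infty$. So the main phase ends at time $Y+o(1)$. By (6), (9), and (11), its total weight is

$$
(1+o(1))\sum_l\frac{\underline u\,b_l}{\theta(z(y_l))}=(1+o(1))\,\underline u\,m\int_0^Y\frac{z(y)}{\theta(z(y))}\,dy .
$$

For $\gamma>0$, let $z_0\to0$. For $\gamma=0$, the integrand is 1 and $Y\sim\ell$. With Step 1, this proves (a).

*Step 4: GH follows NR.* Now $\Pr[\tau=1]>0$, so $-z'(y)\ge c\,z(y)$ for all $y\ge0$ and some constant $c\in(0,1)$. Equivalently,

$$
\Pr[\mathrm{Po}(y)<\tau-1]\le(1-c)z(y).
$$

For $v<v'\le y\le Y+1$, let $C(v,v',y)$ count the elements $i$ that ring in $(v,v']$ and have $N_i^-(y)<t_i$. Given a ring at a specified time, the other rings still form a Poisson process. Cut out the times within distance $\Delta$ of the specified ring. For $i$ to be counted, what remains must contain fewer than $t_i-1$ rings that are pairwise more than $\Delta$ apart. Integrating over the specified time and using (10), we obtain

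$$
E\,C(v,v',y)\le(1-c+o(1))\,m(v'-v)z(y).
$$

If $v'-v\ge c_1p/2$, then $m(v'-v)z(y)$ is at least of order $kz_0$, which is much larger than $\ln m$. Apply Chernoff's bound to all such triples on the grid of mesh $1/m$. W.h.p. each grid cell contains $O(\ln m)$ rings in all, so rounding to the grid is harmless. Thus w.h.p., for all $h$ in the main phase and all $l>h$ up to the first iteration after it,

$$
|P_{(h)}\cap U_l|\le C(y_h,y_{h+1},y_l)\le(1-c/2)\,b_h\,\frac{z(y_l)}{z(y_h)} . \tag{12}
$$

Taking $l=h+1$ shows that one use of $P_{(h)}$ removes an element from $U$. So GH, too, would use it exactly once in iteration $h$.

By (6), (12), and the monotonicity of $\theta(z)/z$, the efficiency of $P_{(h)}$ at a later iteration $l$ of the main phase is at most $(1-c/3)\,\theta(z(y_l))$. Its price therefore exceeds that of $P_{(l)}$. By induction, GH and NR agree throughout the main phase. Step 1 completes the proof of (b). $\square$

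We can now say when the heuristics are asymptotically optimal.

**COROLLARY 1:** Under the hypotheses of Theorem 4(b), in probability,

$$
\frac{GH}{OPT}\longrightarrow
\begin{cases}
g, & \gamma=0,\\[2pt]
g\,\psi_{\tau/g}(\gamma)/\omega_\tau(\gamma)>1, & 0<\gamma<1,\\[2pt]
1, & \gamma\ge1 .
\end{cases}
$$

Under the hypotheses of Theorem 4(a), $NR\sim OPT$ if and only if $\gamma=0$ or $\gamma\ge1$.

Only the strict inequalities for $0<\gamma<1$ need proof, and we give it in the Appendix.

With polynomially many sets we have $\gamma=0$. In that case, forbidding repetition removes the factor $g$. When equal demands are allowed to grow, repetition can cost as much as the worst-case bound permits.

**COROLLARY 2:** Let $p=m^{-1/2}$ and $n=m^5$, and let every demand equal $t=\lceil\ln^2m\rceil$. Then $GH/OPT\sim H(d)$.

**PROOF:** GH returns $t$ times its solution for unit demands. By Theorem 4, $GH\sim t\,\underline u\,m\,\ell$. By Chernoff's bound, the first $\lceil(1+\epsilon)t/p\rceil$ sets with $u_j\le\underline u+\epsilon$ form a cover w.h.p., and all sets have size $(1+o(1))k$. Hence $OPT\sim t\,\underline u\,m$. Finally, $\ell\sim\ln k\sim H(d)$. $\square$

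## 6. CONCLUDING REMARKS

We have found separate thresholds for the optimum and for GH, and we have computed both values below their thresholds. The results do not contradict the theorem of [13], which keeps $m$ fixed. They show that its conclusion does not extend to all large instances of the same model.

The other probabilistic analyses of covering that we know concern unit weights and unit demands. Vercellis [12] and Telelis and Zissimopoulos [11] studied Bernoulli instances of constant density. Blot et al. [3] analyzed greedy rules on sparse set systems. Arpino, Dmitriev, and Grometto [1] compared greedy, optimal, and fractional covers up to constant factors. Balkanski, Chatzitheodorou, and Sentenac [2] studied greedy for random maximum coverage. Our model differs in that weights proportional to size reward unusually small sets, and multiple demands allow repetition.

Several cases remain open. Our formula for GH assumes that the least demand divides the others. This includes equal demands and the uniform demands tested in [13]. We expect the greatest common divisor to replace $g$ in general, but we have not proved it. Theorems 3 and 4 do not treat $k=O(\ln m)$, and our results on weights do not treat $\underline u=0$. Finally, when $p\to0$ and $\gamma^*<\gamma<1$, we do not know whether a cover of weight $(1+o(1))\underline uT$ can be found in time polynomial in $n$.

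## APPENDIX

**PROOF OF LEMMA 3:** For $A\subseteq\{1,\dots,r\}$, let $f_A=\prod_if_{i,A}$ be the density of the marginal of $Q$ on the sets in positions $A$. Put $D_A=E_Q\ln f_A$. The $r$ sets are exchangeable under $Q$. By the chain rule and convexity of relative entropy, the increments of $D_{\{1,\dots,j\}}$ are nondecreasing in $j$. This gives the inequality of Han [7] in the form

$$
D_A\le|A|D/r .
$$

Each $f_{i,A}$ takes values in $[0,e^{M'}]$. On that interval,

$$
v^{1+\alpha}-1-(1+\alpha)(v-1)\le\alpha e^{\alpha(M'+1)}(v\ln v-v+1).
$$

Indeed, both sides and their first derivatives vanish at $v=1$, and the second derivatives are ordered in the same way. Substitute $v=f_{i,A}$, take expectations under the original law, and multiply over $i$. We obtain

$$
E_Qf_A^\alpha\le\exp\big(\alpha e^{\alpha(M'+1)}|A|D/r\big).
$$

Put $L=e^{\alpha(M'+1)}D/r+\alpha^{-1}\ln(r/\delta)$. Markov's inequality gives $Q[f_A>e^{L|A|}]\le(\delta/r)^{|A|}$. Let $\mathcal E'$ be the part of $\mathcal E$ on which $f_A\le e^{L|A|}$ for all $A$. Then

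$$
Q(\mathcal E')\ge1-\delta-(e^\delta-1)\ge1-3\delta .
$$

Form $r$ disjoint groups of $n'=\lfloor n/r\rfloor$ sets. The hypothesis implies $n'\ge re^L/\delta$. Let $X$ be the average of $f\mathbf 1_{\mathcal E'}$ over all choices of one set from each group. Then $EX\ge1-3\delta$.

For two choices that agree exactly in the positions $A$, the expected product of their terms is at most

$$
E\big[f_A^2\,\mathbf 1\{f_A\le e^{L|A|}\}\big]\le e^{L|A|}.
$$

Such pairs form at most a fraction $(n')^{-|A|}$ of all pairs. Hence $EX^2\le(1+e^L/n')^r\le e^\delta$, and

$$
\Pr[X>0]\ge(1-3\delta)^2e^{-\delta}\ge1-7\delta.\qquad\square
$$

**PROOF OF COROLLARY 1:** Let $0<\gamma<1$ and write $\psi=\psi_\tau(\gamma)$. We first show that $\psi>\omega_\tau(\gamma)$. Since $\psi>\bar t$, only $\gamma<\gamma^*$ needs attention.

Use the time variable $\sigma=\int_0^yz(v)/\theta(z(v))\,dv$, which ranges over $[0,\psi)$. At time $\sigma$, write $z=z(y)$ and $\theta=\theta(z)$. Given $\tau$, run a counting process with intensity $\theta/z$ while its count is below $\tau$, and with intensity $(1-\theta)/(1-z)$ afterward. The latter is taken to be 0 when $\theta=1$.

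The count is below $\tau$ with probability $z$, so the mean intensity is always 1. The final count $N$ therefore satisfies $N\ge\tau$ and $EN=\psi$.

A counting process with intensity $\varphi$ has relative entropy $E\int(\varphi\ln\varphi-\varphi+1)\,d\sigma$ with respect to the Poisson process of rate 1. For our process, averaged over $\tau$, this equals

$$
\int_0^\psi\mathrm{KL}(\theta,z)\,d\sigma<\eta\psi .
$$

The inequality is strict because $\mathrm{KL}(\theta,z)<\eta$ while $z>e^{-\eta}$. Passing from the path to the count cannot increase relative entropy. Apply this up to a time $\sigma<\psi$, where the intensities are bounded, and let $\sigma\to\psi$. By lower semicontinuity, the law of $N$ given $\tau$ has average relative entropy less than $\eta\psi$ with respect to $\mathrm{Po}(\psi)$.

Choose $\lambda$ with $\mu(\lambda)=\psi$. That average equals $J(\lambda)$ plus the average relative entropy with respect to $\mathrm{Po}(\lambda)$ conditioned to be at least $\tau$. So $J(\lambda)<\eta\mu(\lambda)$. Since $J/\mu$ decreases and $\mu$ increases, $\psi>\omega_\tau(\gamma)$.

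Finally, $g$ copies of a cover for the demands $t_i/g$ form a cover for the demands $t_i$. Theorem 3 then gives $\omega_\tau\le g\,\omega_{\tau/g}<g\,\psi_{\tau/g}$. The rest follows from Theorems 3 and 4. $\square$
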